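# Entropic Semi-Martingale Optimal Transport and the Evolution Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger problem charges a flow of marginals for its defect in the energy dissipation identity of the heat equation. Entropic Semi-Martingale Optimal Transport (ESMOT) also controls the volatility, at the price of a specific relative entropy. We ask what this cost measures on the marginals. With a quadratic drift penalty, it is exactly their defect in the Evolution Variational Inequality (EVI) of the heat equation, and the penalty plays the role of a curvature bound. We also give a static formula for the value. It is accurate up to an additive constant, independent of the penalty, when the initial law has finite entropy. This leads to a Strassen theorem for the specific entropy: in any dimension, we characterize the pairs of laws that can be joined by a martingale of finite cost. Finally, we prove that the soft martingale constraint converges to the hard one, and we expand its cost on the line when the marginals need not be in convex order.

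**Keywords:** Semi-Martingale Optimal Transport, Specific Relative Entropy, Evolution Variational Inequality, Convex Order

### Notations

$\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment $m_2$. It carries the Wasserstein distance $W_2$ and the convex order $\le_c$. A *flow* is a $W_2$-continuous curve $(\rho_t)_{t\in[0,1]}$. For matrices, $A:B=\operatorname{tr}(A^\top B)$ and $|A|^2=A:A$.

The entropy $\operatorname{Ent}(\rho)=\int\rho\log\rho$ is $+\infty$ if $\rho$ has no density. It is $W_2$-lower semicontinuous and at least $-\frac d2\log(2\pi e\,m_2(\rho)/d)$. Its domain in $\mathcal P_2$ is $\mathcal D$.

The maximal covariance is
$$\operatorname{MC}(\rho,\eta)=\max_{X\sim\rho,\,Y\sim\eta}\mathbb E[X\cdot Y]=\tfrac12\big(m_2(\rho)+m_2(\eta)-W_2^2(\rho,\eta)\big).$$
It increases with $\rho$ in the convex order, and $X\mapsto\operatorname{MC}(\operatorname{Law}X,\eta)$ is sublinear. We use the conventions $1/\infty=0$ and $\infty\cdot0=0$.

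## 1 Introduction

Benamou, Chazareix, Hoffmann, Loeper and Vialard [1] introduced ESMOT by adding Gantert's specific relative entropy [2] to a semi-martingale transport cost. Their convergence theorem assumes bounded coefficients and soft marginal constraints. Their experiments use hard marginals and a large quadratic drift penalty, which stands in for the martingale constraint. We study the continuous-time problem behind these experiments.

Classical entropic transport can be written in terms of $W_2$ and $\operatorname{Ent}$ alone (section 2.1). Is the same true of ESMOT? Its cost involves a matrix-valued control that the marginals do not determine, so there is no evident reason for this. Theorem 1 shows that it is true. The heat equation has two classical descriptions as a gradient flow, energy dissipation and the EVI. Relative entropy is the defect in the first, and specific relative entropy is the defect in the second.

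Theorem 2 shows that, up to controlled errors, it is enough to test the EVI against a single measure. Section 3.2 gives the main steps of both proofs, and the details are in the Appendix. In section 4 we deduce a necessary and sufficient condition for the martingale problem to have finite value. We also treat the situation of the last experiment of [1], where the marginals are not in convex order.

Earlier work on the specific entropy includes its lower semicontinuous envelope on path space [3], transport inequalities [4, 5], and the explicit minimizer between a Dirac and a Bernoulli law [6]. In [7], existence and duality are proved for a superlinear variant of the cost, assuming that the value is finite. We know of no earlier finiteness criterion for general marginals in $\mathbb R^d$. Without the entropy, the convex order was characterized through $\operatorname{MC}$ by Carlier [8] and by Wiesel and Zhang [9]. Likewise, the pure drift cost is the barycentric transport cost [10, 11], which is related to differences of Wasserstein distances in [12]. Theorem 2 is an entropic counterpart of these results.

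The EVI defect is an analogue of the Brezis–Ekeland–Nayroles functional [13], for which metric versions are developed in [14]. Our contribution is its identification with a stochastic control cost. We borrow three techniques: differentiating $W_2$ along a diffusion [15], combining duality with the superposition principle [16], and transporting mass by the gradient of a log-Laplace transform [17].

## 2 Background

### 2.1 Entropic Optimal Transport and energy dissipation

Take as reference the Brownian motion with generator $\Delta$, started from $\rho_0$. The least relative entropy of a process with a given regular flow of marginals is
$$\frac12\Big[\operatorname{Ent}(\rho_1)-\operatorname{Ent}(\rho_0)+\frac12\int_0^1\Big(|\dot\rho_t|^2+\int|\nabla\log\rho_t|^2d\rho_t\Big)dt\Big],$$
where $|\dot\rho_t|$ is the $W_2$-speed; see [18]. The bracket is the energy dissipation defect of $\partial_t\rho=\Delta\rho$. This formula is only a motivation for us.

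### 2.2 Entropic Semi-Martingale OT (ESMOT)

A *process* is a continuous semi-martingale on some filtered probability space, of the form
$$X_t=X_0+\int_0^tb_s\,ds+M_t,\qquad d\langle M\rangle_t=2\alpha_t\,dt,\qquad X_0\in L^2 .$$
For $\tau\in(0,\infty]$, its cost is
$$\mathcal I_\tau(X)=\mathbb E\int_0^1\Big[\frac\tau2|b_t|^2+S(\alpha_t)\Big]dt,\qquad S(\alpha)=\operatorname{tr}\alpha-d-\log\det\alpha .$$
For $\rho_0,\rho_1\in\mathcal P_2$ we set
$$\mathcal V_\tau(\rho_0,\rho_1)=\inf\{\mathcal I_\tau(X):X_0\sim\rho_0,\ X_1\sim\rho_1\}.$$

This is the functional $\mathcal I^0$ of [1] with $F=\gamma|b|^2$ and hard marginals. A dilation of space brings the reference variance $\bar a$ to $2$, and then $\tau=\gamma\bar a$. The case $\tau=\infty$ is the martingale problem. Throughout, "specific entropy" refers to the integral of $S$.

Passing to the natural filtration of $X$ does not increase the cost, so the choice of filtration is immaterial. If the cost is finite, then $\operatorname{tr}\alpha$ and $\log\det\alpha$ are integrable, and the marginals form a flow $\rho^X$. Applying $\log z\le z-1$ to eigenvalues gives
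$$\alpha:(I-A)+\log\det A\le S(\alpha)\qquad\text{for all }A\succ0. \tag{1}$$

### 2.3 The Evolution Variational Inequality

For a flow $\rho$, times $s<t$ and $\eta\in\mathcal D$, set
$$D_\tau(\rho;s,t,\eta)=\tfrac12W_2^2(\rho_t,\eta)-\tfrac12W_2^2(\rho_s,\eta)+\int_s^t\Big[\operatorname{Ent}(\rho_r)-\operatorname{Ent}(\eta)-\frac{W_2^2(\rho_r,\eta)}{2\tau}\Big]dr .$$
The EVI with curvature parameter $-1/\tau$ requires all these numbers to be nonpositive. It characterizes the heat flow [19, Chapter 11]. We define the *EVI defect* by
$$\mathcal E_\tau(\rho)=\sup\sum_iD_\tau(\rho;s_i,t_i,\eta_i)\in[0,\infty].$$
The supremum is over finite, possibly empty, families of disjoint intervals $(s_i,t_i)\subset[0,1]$ and measures $\eta_i\in\mathcal D$. By Fatou's lemma, $\mathcal E_\tau$ is lower semicontinuous under uniform $W_2$-convergence.

## 3 A metric formulation of ESMOT

### 3.1 Dynamic and static formulas

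**Theorem 1 (ESMOT is the EVI defect).** *Let $\tau\in(0,\infty]$.*

*i) Every process of finite cost satisfies $\mathcal E_\tau(\rho^X)\le\mathcal I_\tau(X)$.*

*ii) If $\mathcal E_\tau(\rho)<\infty$, there are processes $X^n$ with $\sup_tW_2(\rho^{X^n}_t,\rho_t)\to0$ and $\mathcal I_\tau(X^n)\to\mathcal E_\tau(\rho)$.*

*iii) For all $\rho_0,\rho_1\in\mathcal P_2$,*
$$\mathcal V_\tau(\rho_0,\rho_1)=\inf\{\mathcal E_\tau(\rho):\rho\text{ is a flow from }\rho_0\text{ to }\rho_1\},$$
*and $\mathcal V_\tau\uparrow\mathcal V_\infty$ as $\tau\to\infty$.*

We next keep a single interval and a single test measure. Define
$$\Psi_\tau(\rho_0,\rho_1)=\sup_{\eta\in\mathcal D}\Big\{\operatorname{MC}(\rho_0,\eta)-\operatorname{MC}(\rho_1,\eta)-\frac{m_2(\eta)}{2\tau}-\operatorname{Ent}(\eta)\Big\}. \tag{2}$$

**Theorem 2 (Static formula).** *Let $m_2(\rho_0),m_2(\rho_1)\le m$. There is a constant $C=C(d,m)$ such that, for all $\tau\in[1,\infty]$,*
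$$\Psi_\tau-C\ \le\ \mathcal V_\tau\ \le\ \min\big\{\Psi_\tau+\operatorname{Ent}(\rho_0),\ 2\Psi_{\tau/2}\big\}+C .$$

*Proof of Theorems 1 and 2.* See section 3.2. ∎

For $\tau=\infty$ we can optimize (2) over the dilations of $\eta$. This gives
$$\Psi_\infty=d\log\frac d{e\kappa},\qquad \kappa(\rho_0,\rho_1):=\inf_{\eta\in\mathcal D}\big[\operatorname{MC}(\rho_1,\eta)-\operatorname{MC}(\rho_0,\eta)\big]e^{\operatorname{Ent}(\eta)/d}, \tag{3}$$
with $\Psi_\infty=+\infty$ if $\kappa\le0$.

**Remark 1.** For the constant flow $\rho_t\equiv\mu$, the definition gives
$$\mathcal E_\tau=\operatorname{Ent}(\mu)-\inf_\eta\Big\{\operatorname{Ent}(\eta)+\frac1{2\tau}W_2^2(\mu,\eta)\Big\}.$$
In the Schrödinger problem, holding a law in place costs a multiple of its Fisher information. In ESMOT, the limiting cost is the gain achieved by one step of length $\tau$ of the JKO scheme [20].

**Remark 2.** The approximation in ii) is needed because $S$ grows only linearly. Let $c$ be the Cantor function. The flow $\mathcal N(0,(2t+c(t))I)$ has finite defect, by i) and lower semicontinuity. Its second moment is not absolutely continuous, so no process of finite cost realizes it. We do not claim that the infimum defining $\mathcal V_\tau$ is attained.

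### 3.2 Proof of the theorems

We use four lemmas, which are proved in the Appendix.

**Lemma 3 (EVI for Itô processes).** *Theorem 1 i) holds.*

**Lemma 4 (From the defect to a process).** *Let $\tau<\infty$ and $\mathcal E_\tau(\rho)<\infty$. There are processes $X^n$ from $\rho_0$ to $\rho_1$ whose flows converge uniformly to $\rho$, with $\limsup_n\mathcal I_\tau(X^n)\le\mathcal E_\tau(\rho)$.*

**Lemma 5 (Static construction).** *Let $\tau\in[1,\infty]$ and suppose that $U:=\min\{\Psi_\tau+\operatorname{Ent}(\rho_0),2\Psi_{\tau/2}\}$ is finite. There is a process with $X_0\sim\rho_0$ and $\operatorname{Law}X_1\le_c\rho_1$ such that*
$$\mathbb E\int_0^1\Big[\frac\tau2|b|^2-\log\det\alpha\Big]dt\le U+C_d,\qquad \mathbb E\int_0^1\operatorname{tr}\alpha\,dt\le C_d\,(1+m_2(\rho_1)).$$

**Lemma 6 (Reaching the target).** *Let $\tau\in(0,\infty]$. Let $X$ have finite cost, with $X_0\sim\rho_0$ and $X_1\sim\nu\le_c\rho_1$. Then*
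$$\mathcal V_\tau(\rho_0,\rho_1)\le\mathcal I_\tau(X)+\tfrac12\big(m_2(\rho_1)-m_2(\nu)\big).$$

**Main steps of the proof.**

**Step 1: Theorem 1 for finite $\tau$.** This follows from Lemmas 3 and 4 and the lower semicontinuity of $\mathcal E_\tau$.

**Step 2: Theorem 1 ii) for $\tau=\infty$.** We have $\mathcal E_n\le\mathcal E_\infty$. Lemma 4 therefore gives $X^n$ whose flow is within $1/n$ of $\rho$, with $\mathcal I_n(X^n)\le\mathcal E_\infty(\rho)+1/n$. The drifts tend to $0$ in $L^2$. Deleting them gives martingales whose flows converge to $\rho$ and whose costs are no larger. These costs converge to $\mathcal E_\infty(\rho)$, by i) and lower semicontinuity.

**Step 3: Theorem 1 iii) for $\tau=\infty$.** By Step 1 and Lemma 3,
$$V:=\sup_{\tau<\infty}\mathcal V_\tau\le\inf\mathcal E_\infty\le\mathcal V_\infty .$$
It remains to show that $\mathcal V_\infty\le V$ when $V<\infty$. Take $X^n$ from $\rho_0$ to $\rho_1$ with $\mathcal I_n(X^n)\le V+1/n$. Then $b^n\to0$ in $L^2$, and so
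$$\mathbb E\int_0^1\operatorname{tr}\alpha^n\,dt\to q:=\tfrac12(m_2(\rho_1)-m_2(\rho_0)).$$

The martingale part of $X^n$ is $\int\sigma^ndW^n$, where $\sigma^n=(2\alpha^n)^{1/2}$ and $W^n$ is a Brownian motion. Let $\hat\sigma^n$ be the optional projection of $\sigma^n$ on the filtration of $(X_0^n,W^n)$. Then
$$\mathbb E\Big[X_1^n-\int_0^1 b^n\,dt\ \Big|\ X_0^n,W^n\Big]=X_0^n+\int_0^1\hat\sigma^ndW^n .$$
The law of $(X_0^n,W^n)$ does not depend on $n$. We may thus regard all the $\hat\sigma^n$ as adapted functions of one pair $(X_0,W)$. Let $\sigma$ be a weak $L^2$ limit point, and put $X=X_0+\int\sigma\,dW$ and $\nu=\operatorname{Law}X_1$.

On positive semidefinite $\sigma$, consider the functionals $-\mathbb E\int\log\det\sigma$ and $\mathbb Ef(X_0+\int_0^1\sigma\,dW)$, with $f$ convex and Lipschitz. They are convex and lower semicontinuous in $L^2$, hence weakly lower semicontinuous. With Jensen's inequality for the projections, this gives
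$$\nu\le_c\rho_1,\qquad q-d-\mathbb E\int_0^1\log\det(\sigma^2/2)\,dt\le V .$$
The left side of the last inequality equals $\mathcal I_\infty(X)+\frac12(m_2(\rho_1)-m_2(\nu))$. Lemma 6 concludes.

**Step 4: the lower bound in Theorem 2.** Let $\tau<\infty$. Take $X_0\sim\rho_0$ and $X_1\sim\rho_1$, both known at time $0$, and an independent Brownian motion $W$. The process $(1-t)X_0+tX_1+t(1-t)W_t$ shows that $\mathcal V_\tau\le C\tau$.

Any competitor of cost at most $\mathcal V_\tau+1$ therefore has $\mathbb E\int|b|^2\le C$. Its martingale part is then bounded in $L^2$, so $m_2(\rho_t^X)\le C$ and $\operatorname{Ent}(\rho^X_t)\ge-C$. These two bounds also hold when $\tau=\infty$.

Let $J(\eta)$ be the expression maximized in (2), and let $r=m_2(\eta)^{1/2}$. Lemma 3 gives
$$\mathcal I_\tau(X)\ge D_\tau(\rho^X;0,1,\eta)\ge J(\eta)-C(1+r/\tau).$$
This settles the case $\tau=\infty$. For finite $\tau$ we have $J(\eta)\le C(1+r)-r^2/2\tau$, whereas $J\ge-C$ at the standard Gaussian. The supremum in (2) can thus be restricted to $r\le C\tau$, and the bound follows.

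**Last step.** The upper bound in Theorem 2 follows by applying Lemma 6 to the process of Lemma 5. ∎

## 4 Hard and soft martingale constraints

### 4.1 A Strassen theorem for the specific entropy

By Strassen's theorem [21], a martingale from $\rho_0$ to $\rho_1$ exists if and only if $\rho_0\le_c\rho_1$. By [8, 9], this means that $\operatorname{MC}(\rho_1,\cdot)-\operatorname{MC}(\rho_0,\cdot)\ge0$. Finite specific entropy corresponds to a quantitative form of this inequality.

**Corollary 7.** *Two laws $\rho_0,\rho_1\in\mathcal P_2$ are joined by a continuous martingale of finite specific entropy if and only if, for some $c>0$,*
$$\operatorname{MC}(\rho_1,\eta)-\operatorname{MC}(\rho_0,\eta)\ \ge\ c\,e^{-\operatorname{Ent}(\eta)/d}\qquad\text{for all }\eta\in\mathcal D .$$
*In that case the best constant $\kappa$ satisfies, with $C$ as in Theorem 2,*
$$d\log(1/\kappa)-C\le\mathcal V_\infty\le2d\log(1/\kappa)+C .$$

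*Proof.* Combine Theorem 2 and (3). ∎

Both coefficients are optimal. By Theorem 2, the coefficient $d$ is attained whenever $\kappa\to0$ with $m$ and $\operatorname{Ent}(\rho_0)$ bounded. For the coefficient $2d$, dilate a pair of finite value by a factor $s\to0$. This multiplies $\kappa$ by $s$ and changes $\mathcal V_\infty$ by $2d\log(1/s)+O(1)$.

### 4.2 Marginals on the line

Let $d=1$, and let $Q_0,Q_1$ be the quantile functions of $\rho_0,\rho_1$. Decompose
$$\int_0^p(Q_0-Q_1)=\int_0^p\beta+G(p),\qquad p\in[0,1],$$
where $\int_0^p\beta$ is the convex envelope of the left side. Then $G\ge0$ vanishes at $0$ and $1$. The function $\beta\in L^2$ is nondecreasing and is constant on each component of $\{G>0\}$. By [22], $\|\beta\|_2^2=\min_{\nu\le_c\rho_1}W_2^2(\rho_0,\nu)$, which is the barycentric cost.

Put $\mathcal Z=\{G=0\}$. Let $H_\varepsilon$ be the Shannon entropy of $\lfloor\beta/\varepsilon\rfloor$ under Lebesgue measure on $(0,1)$.

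**Corollary 8.**

*i) $\mathcal V_\infty<\infty$ if and only if $\rho_0\le_c\rho_1$ and $\int_0^1\log G(p)\,dp>-\infty$.*

*ii) If $\operatorname{Ent}(\rho_0)<\infty$, then as $\tau\to\infty$,*
$$\mathcal V_\tau=\frac\tau2\|\beta\|_2^2+\frac{|\mathcal Z|}2\log\tau+H_{\tau^{-1/2}}+o(\log\tau).$$
*If moreover $\beta'>0$ a.e. on $\mathcal Z$, then $\mathcal V_\tau=\frac\tau2\|\beta\|_2^2+|\mathcal Z|\log\tau+o(\log\tau)$.*

*Proof.* Appendix 5.5. ∎

## References

[1] J.-D. Benamou, G. Chazareix, M. Hoffmann, G. Loeper, F.-X. Vialard: Entropic semi-martingale optimal transport. arXiv:2408.09361.

[2] N. Gantert: Einige grosse Abweichungen der Brownschen Bewegung. Thesis, Bonn (1991).

[3] J. Backhoff, E. K. Bellotto: Multidimensional specific relative entropy between continuous martingales. arXiv:2411.11408.

[4] H. Föllmer: Optimal couplings on Wiener space and an extension of Talagrand's transport inequality. In: Stochastic Analysis, Filtering, and Stochastic Optimization, Springer (2022).

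[5] Legendre duality and a sharp symmetrised transport inequality for continuous martingales. arXiv:2612.21277.

[6] J. Backhoff-Veraguas, M. Beiglböck: The most exciting game. Electron. Commun. Probab. 29 (2024).

[7] F. Buet-Golfouse, A. Després, Z. Ren, X. Zhang: Generalized specific entropy on Wiener space with application to martingale optimal transport. arXiv:2605.22445.

[8] G. Carlier: Remarks on Toland's duality, convexity constraint and optimal transport. Pac. J. Optim. 4 (2008).

[9] J. Wiesel, E. Zhang: An optimal transport based characterization of convex order. arXiv:2207.01235.

[10] N. Gozlan, T. Le Gouic, P.-M. Samson: On the quadratic barycentric transport problem. arXiv:2509.04935.

[11] I. Guo, S. Nilsson, J. Wiesel: Dynamic characterization of barycentric optimal transport problems and their martingale relaxation. arXiv:2511.21287.

[12] T. Gallouët, A. Natale, G. Todeschi: Metric extrapolation in the Wasserstein space. arXiv:2407.10516.

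[13] H. Brezis, I. Ekeland: Un principe variationnel associé à certaines équations paraboliques; B. Nayroles: Deux théorèmes de minimum pour certains systèmes dissipatifs. C. R. Acad. Sci. Paris 282 (1976).

[14] P.-C. Aubin-Frankowski, G. E. Sodini, U. Stefanelli: The Brezis–Ekeland–Nayroles principle in metric spaces: time-continuous setting. arXiv:2606.14432.

[15] A. Alfonsi, B. Jourdain, A. Kohatsu-Higa: Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. Electron. J. Probab. 20 (2015).

[16] M. Huesmann, D. Trevisan: A Benamou–Brenier formulation of martingale optimal transport. Bernoulli 25 (2019).

[17] B. Klartag: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. 16 (2006).

[18] I. Gentil, C. Léonard, L. Ripani: About the analogy between optimal transport and minimal entropy. arXiv:1510.08230.

[19] L. Ambrosio, N. Gigli, G. Savaré: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser (2008).

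[20] R. Jordan, D. Kinderlehrer, F. Otto: The variational formulation of the Fokker–Planck equation. SIAM J. Math. Anal. 29 (1998).

[21] V. Strassen: The existence of probability measures with given marginals. Ann. Math. Statist. 36 (1965).

[22] A. Alfonsi, J. Corbetta, B. Jourdain: Sampling of probability measures in the convex order by Wasserstein projection. Ann. Inst. H. Poincaré Probab. Statist. 56 (2020).

[23] R. J. McCann: A convexity principle for interacting gases. Adv. Math. 128 (1997).

[24] D. Trevisan: Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. Electron. J. Probab. 21 (2016).

[25] A. K. H. Kim, R. J. Samworth: Global rates of convergence in log-concave density estimation. Ann. Statist. 44 (2016).

## 5 Appendix

### 5.1 Proof of Lemma 3 [EVI for Itô processes]

*Step 1: Reductions.* For $K\ge d$, replace $M$ by $\int\chi\,dM$, where $\chi=\min(1,K/\operatorname{tr}\alpha)^{1/2}$. This does not increase $S(\alpha)$, and the flows converge uniformly as $K\to\infty$. By lower semicontinuity we may assume that $\alpha$ is bounded.

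For the same reason, it suffices to bound the defect of $\mu_t=\operatorname{Law}Y_t$. Here $Y_t=X_t+\varepsilon Z$, and $Z$ is an independent standard Gaussian vector. Each $\mu_t$ has a positive bounded density.

*Step 2: The derivative of the distance.* For $\varphi\in C_c^\infty$, Itô's formula and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\varphi(Y_t)=\mathbb E\big[\nabla\varphi(Y_t)\cdot(b_t+\alpha_tZ/\varepsilon)\big].$$
So $\mu$ solves the continuity equation with the square-integrable velocity $v_t(Y_t)=\mathbb E[b_t+\alpha_tZ/\varepsilon\mid Y_t]$.

Fix $\eta\in\mathcal D$, and let $\nabla u_t$ be the Brenier map from $\mu_t$ to $\eta$. The convex function $u_t$ is finite on $\mathbb R^d$. By [19, Theorems 8.3.1 and 8.4.7, Remark 8.4.8], for a.e. $t$,
$$\frac d{dt}\frac12W_2^2(\mu_t,\eta)=\int(x-\nabla u_t)\cdot v_t\,d\mu_t=\mathbb E\big[(Y_t-\nabla u_t(Y_t))\cdot(b_t+\alpha_tZ/\varepsilon)\big].$$

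*Step 3: The estimate.* The term containing $b_t$ is at most $\frac1{2\tau}W_2^2(\mu_t,\eta)+\frac\tau2\mathbb E|b_t|^2$.

For the other term, condition on $(X_t,\alpha_t)$ and integrate by parts in $Z$ with a cutoff. The cutoff can be removed because $\nabla u_t(Y_t)\in L^2$. The distributional Hessian of $u_t$ dominates its Alexandrov Hessian $\nabla^2u_t$. Hence, by (1), this term is at most
$$\mathbb E\big[\alpha_t:(I-\nabla^2u_t(Y_t))\big]\le\mathbb ES(\alpha_t)-\mathbb E\log\det\nabla^2u_t(Y_t).$$

The equation $\mu_t=\eta(\nabla u_t)\det\nabla^2u_t$ holds $\mu_t$-a.e. [23, Theorem 4.4]. The last expectation therefore equals $\operatorname{Ent}(\mu_t)-\operatorname{Ent}(\eta)$. Integrating in time gives
$$D_\tau(\mu;s,t,\eta)\le\mathbb E\int_s^t\Big[\frac\tau2|b|^2+S(\alpha)\Big]dr .$$
The integrand is nonnegative, so we can sum over disjoint intervals. ∎

### 5.2 Proof of Lemma 4 [From the defect to a process]

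Write $\mathcal E=\mathcal E_\tau(\rho)$ and $O=(0,1)\times\mathbb R^d$. We also write $\rho$ for the measure $\rho_t(dx)\,dt$. Since $D_\tau(\rho;0,1,\eta)<\infty$, the function $e(t)=\operatorname{Ent}(\rho_t)$ is integrable.

*Step 1: From test measures to test functions.* We claim that every $w\in C_c^\infty(O)$ with $I+\nabla^2w\succ0$ satisfies
$$\int\Big[\partial_tw+\log\det(I+\nabla^2w)-\frac{|\nabla w|^2}{2\tau}\Big]d\rho\le\mathcal E. \tag{4}$$

Choose $a>0$ so that $w$ vanishes for $t\notin(2a,1-2a)$. Put $h=(1-2a)/n\le a$ and $t_i=a+(i+\theta)h$ for $0\le i\le n$. Averaging over $\theta\in[0,1]$ shows that, for some $\theta$,
$$h\sum_{i<n}e(t_i)\le\int_a^{1-a}e\,dt=\int_{t_0}^{t_n}e\,dt+o(1)\qquad(n\to\infty). \tag{5}$$

Let $w_i=w(t_i,\cdot)$ and $\eta_i=(\mathrm{id}+\nabla w_i)_\#\rho_{t_i}$. The map $\mathrm{id}+\nabla w_i$ is a diffeomorphism and the gradient of a convex function. Thus
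$$\operatorname{Ent}(\eta_i)=e(t_i)-\int\log\det(I+\nabla^2w_i)\,d\rho_{t_i},\qquad W_2^2(\rho_{t_i},\eta_i)=\int|\nabla w_i|^2d\rho_{t_i}.$$
Moreover $-w_i$ is a Kantorovich potential for the pair $(\rho_{t_i},\eta_i)$, so
$$\tfrac12W_2^2(\rho_{t_{i+1}},\eta_i)-\tfrac12W_2^2(\rho_{t_i},\eta_i)\ge-\int w_i\,d(\rho_{t_{i+1}}-\rho_{t_i}).$$
As $w_0=w_n=0$, the right sides add up to $\sum_i\int(w_{i+1}-w_i)\,d\rho_{t_{i+1}}$, which tends to $\int\partial_tw\,d\rho$.

Insert these relations in $\sum_iD_\tau(\rho;t_i,t_{i+1},\eta_i)\le\mathcal E$. Using (5) and the uniform continuity of the flow, we obtain (4).

*Step 2: Duality.* On $\mathbb R\times L^2(\rho;\mathbb R^d)\times C_0(O;\mathrm{Sym}_d)$, consider
$$\Theta(c,p,B)=c+\int\Big[\log\det(I+B)-\frac{|p|^2}{2\tau}\Big]d\rho .$$
It is concave and continuous on the open convex set $\{I+B\succ0\}$, which contains $0$. We set $\Theta=-\infty$ elsewhere. By (4), $\Theta\le\mathcal E$ on the subspace of triples $(\int\partial_tw\,d\rho,\nabla w,\nabla^2w)$.

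The Hahn–Banach theorem gives a continuous linear form $\Lambda$ that vanishes on this subspace and satisfies $\Theta\le\mathcal E+\Lambda$. Its coefficient on $c$ must be $1$. Therefore
$$\Lambda(c,p,B)=c+\int b\cdot p\,d\rho+\int B:dA,$$
with $b\in L^2(\rho)$ and $A$ a finite symmetric matrix-valued measure on $O$. The vanishing of $\Lambda$ on the subspace is the Fokker–Planck equation
$$\partial_t\rho+\nabla\cdot(b\rho)=\nabla^2:A. \tag{6}$$

Choosing $p=-\tau b$ in $\Theta\le\mathcal E+\Lambda$ gives
$$\frac\tau2\int|b|^2d\rho+\int\log\det(I+B)\,d\rho-\int B:dA\le\mathcal E .$$
Taking large $B\succeq0$ shows that $A\succeq0$. By approximation in $L^1(\rho+|A|)$, the inequality extends to Borel $B$ with $\varepsilon I\preceq I+B\preceq I/\varepsilon$.

Write the Lebesgue decomposition $A=\alpha\rho+A^s$. On a $\rho$-null set carrying $A^s$, take $I+B=\varepsilon I$. Elsewhere take $I+B=\alpha_\varepsilon^{-1}$, where $\alpha_\varepsilon$ is $\alpha$ with its eigenvalues clipped to $[\varepsilon,1/\varepsilon]$. Monotone convergence as $\varepsilon\to0$ gives
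$$\frac\tau2\int|b|^2d\rho+\operatorname{tr}A(O)-d-\int\log\det\alpha\,d\rho\le\mathcal E. \tag{7}$$

*Step 3: Regularization with fixed endpoints.* Extend $\rho_t$ by its endpoint values outside $[0,1]$, and extend $b,\alpha,A$ by zero. Since the flow is continuous and $A$ is finite, (6) holds on $\mathbb R\times\mathbb R^d$.

Let $k$ be a smooth probability density supported in $[-\delta,\delta]$, and let $\lambda=1+2\delta$. For a space-time measure $\xi$, put
$$[\xi]_t=\int k(\lambda t-\delta-r)\,\xi(dr,\cdot).$$
Let $s=s(t)=\delta t(1-t)$, and let $g_t(z)$ be the density of $\mathcal N(0,s^2I)$. For $0<t<1$, define
$$\tilde\rho_t=g_t*[\rho]_t,\qquad \tilde\alpha_t\tilde\rho_t=\lambda\,g_t*[A]_t+s^2\tilde\rho_tI,$$
$$\tilde b_t\tilde\rho_t=\lambda\,g_t*[b\rho]_t+\Big(\frac{s'}s-1\Big)(zg_t)*[\rho]_t .$$
We have $\partial_tg_t=-\frac{s'}s\nabla\cdot(zg_t)$ and $s^2\Delta g_t=-\nabla\cdot(zg_t)$. Hence $(\tilde\rho,\tilde b,\tilde\alpha\tilde\rho)$ solves (6). The flow $\tilde\rho$ has endpoints $\rho_0,\rho_1$, and it converges uniformly to $\rho$ as $\delta\to0$.

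For $r\in[0,1]$ we have $\int_0^1k(\lambda t-\delta-r)\,dt=1/\lambda$. With Jensen's inequality, this yields
$$\|\tilde b\|_{L^2(\tilde\rho)}\le\sqrt\lambda\,\|b\|_{L^2(\rho)}+2\delta\sqrt d,\qquad\int\operatorname{tr}\tilde\alpha\,d\tilde\rho\le\operatorname{tr}A(O)+d\delta^2 .$$
Since $\lambda A\succeq\alpha\rho$, the concavity of $\log\det$ gives
$$\int\log\det\tilde\alpha_t\,d\tilde\rho_t\ge\iint k(\lambda t-\delta-r)\log\det(\alpha_r+s(t)^2I)\,d\rho_r\,dr .$$
Times $r\notin(0,1)$ contribute only when $t$ is within $2\delta$ of an endpoint. Consequently
$$\int\log\det\tilde\alpha\,d\tilde\rho\ge\frac1\lambda\int_O\log\det\alpha\,d\rho-4d\int_0^{2\delta}|\log s(t)|\,dt .$$
Together with (7), these bounds give $\int[\frac\tau2|\tilde b|^2+S(\tilde\alpha)]\,d\tilde\rho\le\mathcal E+o(1)$.

Finally we use the superposition principle [24, Theorem 2.5]. It states that a narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against the solution, is the flow of marginals of a solution of the corresponding martingale problem. This provides the required process. ∎

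### 5.3 Proof of Lemma 5 [Static construction]

In this proof $C$ depends only on $d$. We use the following fact [25, Theorem 2]. A log-concave density $f$ with mean $0$ and covariance $I$ satisfies $f(0)\ge e^{-C}$ and $f(q)\le e^{C-c_0|q|}$, with $c_0=c_0(d)>0$. In particular, for some $C_0=C_0(d)$,
$$\log f(q)-\log f(0)\le C_0-c_0|q|. \tag{8}$$

*Step 1: Elementary processes.* Let $W$ be a Brownian motion, and set $N_t^i=\mathbb E[\operatorname{sign}W_2^i\mid W_t^i]$ for $t\in[0,1]$. These are independent martingales in $[-1,1]$ that start from $0$. Their brackets are
$$d\langle N^i\rangle_t=2n_t^i\,dt,\qquad n_t^i=\frac{e^{-(W_t^i)^2/(2-t)}}{\pi(2-t)} .$$

Let $\Xi$ be the set of $\theta=(x,y,B_0,B_1)$, where $x,y\in\mathbb R^d$ and $B_0,B_1$ are $d\times d$ matrices with $|B_0-B_1|^2\le2C_0/\tau$. If $\tau=\infty$, we also require $y=x$. Put
$$B_t=(1-t)B_0+tB_1,\qquad X_t=(1-t)x+ty+B_tN_t,$$
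$$c(\theta)=\frac\tau2|x-y|^2-2\log|\det B_0| .$$
Then $b_t=y-x+(B_1-B_0)N_t$ and $\alpha_t=B_t\operatorname{diag}(n_t)B_t^\top$.

If $B_0$ is invertible, then $\det B_t=\det B_0\prod_{j=1}^d(1-t\lambda_j)$ for some $\lambda_j\in\mathbb C$. The function $\lambda\mapsto\int_0^1\log|1-t\lambda|\,dt$ is continuous and tends to $+\infty$ at infinity, so it is bounded below. Hence
$$\mathbb E\int_0^1\Big[\frac\tau2|b|^2-\log\det\alpha\Big]dt\le c(\theta)+C,$$
$$\mathbb E\int_0^1\operatorname{tr}\alpha\,dt\le C(1+|B_1|^2)\le C(1+\mathbb E|X_1|^2).$$

We will draw $\theta$ at time $0$, independently of $W$. It is enough to find a law $\zeta$ on $\Xi$, with $x$-marginal $\rho_0$, such that
$$\int c\,d\zeta\le U+C,\qquad\operatorname{Law}(y+B_1N_1)\le_c\rho_1. \tag{9}$$

*Step 2: One convex test function.* Let $\mathcal U$ be the cone of $C^2$ functions $u$ with $\varepsilon I\preceq\nabla^2u\preceq I/\varepsilon$ for some $\varepsilon>0$. Define
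$$F(\zeta,u)=\int\big[c(\theta)+\mathbb Eu(y+B_1N_1)\big]d\zeta-\int u\,d\rho_1 .$$
In this step and the next, we fix $u\in\mathcal U$ and construct $\zeta$ with $F(\zeta,u)\le U+C$.

Let $v=u^*+|\cdot|^2/2\tau$, so that $v^*(x)=\min_y\{u(y)+\frac\tau2|x-y|^2\}$. Let $\pi_x(dp)$ be the probability measure proportional to $e^{x\cdot p-v(p)}dp$. Denote its mean by $\bar p(x)$ and its covariance by $\Gamma(x)$.

The map $\bar p$ is the gradient of the log-Laplace transform of $e^{-v}$, and $\nabla\bar p=\Gamma$. Since $v\in\mathcal U$, the Brascamp–Lieb and Cramér–Rao inequalities bound $\Gamma$ above and below by positive multiples of $I$. This ensures that the expectations below are finite.

Set $\phi(x)=x\cdot\bar p(x)-v(\bar p(x))\le v^*(x)$. Applied to the normalization of $\pi_x$, (8) reads
$$x\cdot p-v(p)\le\phi(x)+C_0-c_0|\Gamma^{-1/2}(p-\bar p)| .$$
With $z_i=c_0\Gamma(x)^{-1/2}e_i$, it follows that
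$$v^*(x\pm z_i)\le\phi(x)\pm\bar p\cdot z_i+C_0 .$$
Let $y_i^\pm$ attain the minimum defining $v^*(x\pm z_i)$, and put $r_i^\pm=x\pm z_i-y_i^\pm$. Averaging the last inequalities gives
$$\frac1{2d}\sum_{i,\pm}\Big[u(y_i^\pm)+\frac\tau2|r_i^\pm|^2\Big]\le\phi(x)+C_0 .$$

Define the continuous map $x\mapsto\theta(x)$ by
$$y=\frac1{2d}\sum_{i,\pm}y_i^\pm,\qquad B_0e_i=\frac{z_i}d,\qquad B_1e_i=\frac{y_i^+-y_i^-}{2d}.$$
Then $y+B_1N_1=\sum_{i,\pm}\frac{1\pm N_1^i}{2d}\,y_i^\pm$ is a convex combination whose weights have mean $1/2d$. Also, $x-y$ is the average of the $r_i^\pm$, and $(B_0-B_1)e_i=(r_i^+-r_i^-)/2d$. This implies
$$|x-y|^2+|B_0-B_1|^2\le\frac1{2d}\sum_{i,\pm}|r_i^\pm|^2 .$$
We conclude that
$$\frac\tau2|B_0-B_1|^2+\frac\tau2|x-y|^2+\mathbb Eu(y+B_1N_1)\le\phi(x)+C_0 .$$
By Jensen's inequality, the last two terms on the left add up to at least $v^*(x)\ge\phi(x)$. Thus $\theta(x)\in\Xi$. When $\tau=\infty$, this holds because all the $r_i^\pm$ vanish.

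Take $\zeta=\theta_\#\rho_0$ and $X_0\sim\rho_0$. Since $\det B_0=(c_0/d)^d\det\Gamma^{-1/2}$, we get
$$F(\zeta,u)\le\mathbb E\big[\phi(X_0)+\log\det\Gamma(X_0)\big]-\int u\,d\rho_1+C. \tag{10}$$

*Step 3: Comparison with $\Psi$.* For any random vector $Y$ with law $\eta\in\mathcal P_2$, Young's inequality for $(u,u^*)$ gives
$$\mathbb E[X_0\cdot Y-v(Y)]-\int u\,d\rho_1\le\operatorname{MC}(\rho_0,\eta)-\operatorname{MC}(\rho_1,\eta)-\frac{m_2(\eta)}{2\tau}. \tag{11}$$

Suppose first that $\operatorname{Ent}(\rho_0)<\infty$, and take $Y=\bar p(X_0)$. The change of variables formula gives $\mathbb E\log\det\Gamma(X_0)=\operatorname{Ent}(\rho_0)-\operatorname{Ent}(\eta)$. By (10) and (11),
$$F(\zeta,u)\le\Psi_\tau+\operatorname{Ent}(\rho_0)+C .$$

For arbitrary $\rho_0$, draw $Y$ from $\pi_{X_0}$. Let $f$ be the normalized density of $\pi_x$. Then
$$\int(x\cdot p-v(p))\,d\pi_x=\phi(x)+\operatorname{Ent}(f)-\log f(0)\ge\phi(x)-C .$$
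The convexity of $\operatorname{Ent}$ and the bound $f\le e^C$ give
$$\operatorname{Ent}(\eta)\le\mathbb E\operatorname{Ent}(\pi_{X_0})\le C-\tfrac12\mathbb E\log\det\Gamma(X_0).$$
So $F(\zeta,u)$ is at most the right side of (11), minus $2\operatorname{Ent}(\eta)$, plus $C$. Expressing this through the law of $Y/2$ gives
$$F(\zeta,u)\le2\Psi_{\tau/2}+C .$$

*Step 4: All test functions at once.* Let $K=U+C+1$, with $C$ from Step 3. The integrand in $F(\cdot,u)$ is lower semicontinuous, bounded below and coercive in $(y,B_0,B_1)$. The $x$-marginal is fixed, so the sets $\{F(\cdot,u)\le K\}$ are narrowly compact.

Suppose that the sets corresponding to $u_1,\dots,u_n$ have empty intersection. The set where $F(\cdot,u)$ is finite is convex and does not depend on $u$. Its image under $(F(\cdot,u_j))_{j\le n}$ is a convex subset of $\mathbb R^n$ that misses $(-\infty,K]^n$. A separating hyperplane yields a convex combination $u$ of the $u_j$ with $F(\cdot,u)\ge K$. This contradicts Step 3.

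By compactness, some $\zeta$ satisfies $F(\zeta,u)\le K$ for all $u\in\mathcal U$. Replace $u$ by $\lambda u$. Letting $\lambda\to0$ gives $\int c\,d\zeta\le K$. Letting $\lambda\to\infty$ gives $\int\mathbb Eu(y+B_1N_1)\,d\zeta\le\int u\,d\rho_1$.

This last inequality extends to convex Lipschitz functions, by mollifying them and adding $\varepsilon|x|^2$. This proves (9). ∎

### 5.4 Proof of Lemma 6 [Reaching the target]

If $\mu\le_c\rho_1$, there is a martingale $L$ from $\mu$ to $\rho_1$ with an absolutely continuous, possibly degenerate, bracket. Indeed, write Strassen's coupling as $L_1=f(L_0,W_1)$ with an independent Brownian motion $W$, and take conditional expectations. Below, processes are concatenated by conditioning on their common value at the junction.

*The case $\tau<\infty$.* Speed up $X$ so that it ends at time $1-\delta$. This changes its cost by $o(1)$ as $\delta\to0$.

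On the remaining interval, parametrized by $t\in[0,\delta]$, run $L_{t/\delta}+t(\delta-t)W'_t$. Here $L$ goes from $\nu$ to $\rho_1$, and $W'$ is an independent Brownian motion. The drift is $(\delta-2t)W'_t$, and $\alpha_t\succeq\frac12t^2(\delta-t)^2I$. The cost of this piece is therefore at most $\frac12(m_2(\rho_1)-m_2(\nu))+O(\delta|\log\delta|)$.

*The case $\tau=\infty$, Step 1: If $\kappa(\mu,\rho_1)>0$, then $\mathcal V_\infty(\mu,\rho_1)<\infty$.* Starting from $\mu_0=\mu$, we construct laws $\mu_n$ with
$$\kappa(\mu_n,\rho_1)\ge3^{-n}\kappa(\mu,\rho_1).$$

Given $\mu_n$, Lemma 5 and (3) provide a martingale $X'$ from $\mu_n$ to a law $\le_c\rho_1$. It satisfies $-\mathbb E\int\log\det\alpha^{X'}\le C(n+1)$, with $C$ independent of $n$. In particular $\mu_n\le_c\rho_1$. Take $L$ from $\mu_n$ to $\rho_1$, with $L_0=X'_0$ and independent driving noise. Set
$$Y^n_t=\tfrac13(X'_0+X'_t+L_t),\qquad\mu_{n+1}=\operatorname{Law}Y_1^n .$$

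The sublinearity and monotonicity of $\operatorname{MC}$ give
$$\operatorname{MC}(\mu_{n+1},\eta)\le\tfrac13\operatorname{MC}(\mu_n,\eta)+\tfrac23\operatorname{MC}(\rho_1,\eta),$$
which propagates the bound on $\kappa$. Since $X'$ and $L$ are orthogonal, we also have
$$\alpha^{Y^n}\succeq\tfrac19\alpha^{X'},\qquad m_2(\mu_{n+1})-m_2(\mu_n)\ge\tfrac19\big(m_2(\rho_1)-m_2(\mu_n)\big).$$

Run $Y^n$ on the interval $[1-2^{-n},1-2^{-n-1}]$. The resulting martingale is bounded in $L^2$, so it extends continuously to $t=1$. Its terminal law is $\le_c\rho_1$ and has second moment $m_2(\rho_1)$. By Strassen's theorem, this law is $\rho_1$.

The trace part of the cost is $\frac12(m_2(\rho_1)-m_2(\mu))$. Speeding up a martingale increases $\alpha$, so the logarithmic part is at most $\sum_n2^{-n-1}C(n+1)<\infty$.

*Step 2.* Apply Lemma 3 to $X$ on the single interval $[0,1]$. This gives $\Psi_\infty(\rho_0,\nu)<\infty$, and hence $\kappa(\rho_0,\rho_1)\ge\kappa(\rho_0,\nu)>0$.

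Let $\nu_\varepsilon$ be the terminal law of $X^\varepsilon=\varepsilon X_0+(1-\varepsilon)X$. By sublinearity and monotonicity, $\kappa(\nu_\varepsilon,\rho_1)\ge\varepsilon\kappa(\rho_0,\rho_1)>0$. Run $X^\varepsilon$ on $[0,1-\delta]$, and then run the martingale of Step 1 from $\nu_\varepsilon$ to $\rho_1$ on $[1-\delta,1]$.

The trace part of the total cost is $\frac12(m_2(\rho_1)-m_2(\rho_0))$. The logarithmic part tends to that of $X$ as $\delta\to0$ and then $\varepsilon\to0$. This is the claimed bound. ∎

### 5.5 Proof of Corollary 8 [Marginals on the line]

Let $\eta\in\mathcal D$ have quantile function $Y$. Then $-\operatorname{Ent}(\eta)=\int_0^1\log Y'$, where $Y'$ is the a.e. derivative. Integration by parts gives
$$\operatorname{MC}(\rho_0,\eta)-\operatorname{MC}(\rho_1,\eta)=\int_0^1Y(Q_0-Q_1)=\int_0^1Y\beta-\int_0^1G\,dY .$$
The boundary terms vanish because $G'\in L^2$ and $Y\in L^2$ is monotone.

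*Proof of i).* The convex order is necessary, and it implies $\beta=0$. Then
$$\Psi_\infty=\sup_Y\Big\{\int\log Y'-\int G\,dY\Big\}=-1-\int_0^1\log G .$$
The upper bound follows by maximizing pointwise in $Y'$. The lower bound follows by taking $Y'=1/(G+\varepsilon)$. Theorem 2 concludes.

*Proof of ii).* Put $\varepsilon=\tau^{-1/2}\le1$, and replace $Y$ by $\tau Y$. By Theorem 2, $\mathcal V_\tau=\frac\tau2\|\beta\|_2^2+R+O(1)$, where
$$R=\sup_Y\Big\{\int\log(\tau Y')-\tau\int G\,dY-\frac\tau2\|Y-\beta\|_2^2\Big\}.$$
Let $I_k$ be the interval $\{\lfloor\beta/\varepsilon\rfloor=k\}$, and set $\ell=|I_k|$ on $I_k$. Then $H_\varepsilon=\int\log(1/\ell)$.

*Upper bound.* Fix $\delta\in(0,1)$. On $\{G>\delta\}$ we have $\log(\tau Y')-\tau GY'\le\log(1/\delta)$.

On $\{G\le\delta\}$, use the probability density $q(y)=\sum_k\frac{|I_k|}{2\varepsilon}e^{-|y-k\varepsilon|/\varepsilon}$. It satisfies $\int_0^1q(Y)Y'\le1$, and
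$$\log(\tau Y')\le q(Y)Y'+\log\frac{\tau}{q(Y)}\le q(Y)Y'+\log\frac2{\varepsilon\ell}+\frac{|Y-\beta|}\varepsilon+1 .$$
The term $|Y-\beta|/\varepsilon$ is absorbed by the quadratic penalty. Therefore
$$R\le H_\varepsilon+|\{G\le\delta\}|\log(1/\varepsilon)+\log(1/\delta)+C .$$

*Lower bound.* Let $Y$ equal $k\varepsilon$ at the left end of $I_k$. Inside $I_k$, let it be absolutely continuous, with $Y'=\varepsilon/\ell$ on $\mathcal Z$ and $Y'=\varepsilon^2$ off $\mathcal Z$. Then $Y$ is increasing and $|Y-\beta|\le\varepsilon$. Its jumps lie at ends of the intervals $I_k$, where $G=0$. Therefore
$$R\ge|\mathcal Z|\log(1/\varepsilon)+\int_{\mathcal Z}\log(1/\ell)-C .$$

*Conclusion.* By Cauchy–Schwarz with weights $1+k^2$, we have $\int\ell^{-1/2}=\sum_k|I_k|^{1/2}\le C/\varepsilon$. Moreover
$$0\le\log(1/\ell)\le2\log(1/\varepsilon)+2\varepsilon\ell^{-1/2}.$$
So the ratio $\log(1/\ell)/\log(1/\varepsilon)$ is bounded by $2$ plus a term that tends to $0$ in $L^1$, and we may integrate its pointwise limits.

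For $p\notin\mathcal Z$, $\ell(p)$ is at least the length of the component of $\{G>0\}$ containing $p$. The ratio then tends to $0$, so $\int_{\mathcal Z}\log(1/\ell)=H_\varepsilon+o(\log\tau)$. Letting $\delta\to0$ after $\tau\to\infty$ proves the expansion.

At points where $0<\beta'(p)<\infty$, we have $\ell(p)/\varepsilon\to1/\beta'(p)$, so the ratio tends to $1$. If this holds a.e. on $\mathcal Z$, then $H_\varepsilon=\frac{|\mathcal Z|}2\log\tau+o(\log\tau)$. This gives the last assertion. ∎
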